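\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hQ}{\widehat Q}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf When Are Deep Dimension Reduction Features Linearly Separable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep dimension reduction seeks a standard normal representation of the predictors that has the largest distance covariance with the response. In classification, the classes must then divide Gaussian space among themselves. We ask whether the optimal division is linear, and show that the answer is decided by class balance. For two classes, in every dimension $d\ge2$, the optimal features are linearly separable if and only if the classes are equally likely. For any number of classes the same holds in all sufficiently large dimensions, and balanced classes occupy exactly the cones of a regular simplex. Under strong imbalance the failure is severe. The optimal features still determine the label, but the best linear classifier is asymptotically no better than ignoring the rare class. We also prove a rigidity theorem for general responses. It implies that for $d\ge2$ no nontrivial linear regression model with independent errors, and no nontrivial logistic model, holds on optimal features.
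\end{abstract}

\section{Introduction}

A learned representation is commonly judged by how well a linear model performs on it \citep{alain}. For networks trained with cross-entropy, the geometry behind this test has been studied in detail. Balanced classes shrink to the vertices of a regular simplex \citep{papyan}, while sufficiently rare classes can merge with each other \citep{fang}.

The deep dimension reduction (DDR) method of \citet{huang} rules out both kinds of collapse. Its target maximizes the distance covariance \citep{szekely} between a representation $R(X)$ and the response $Y$, subject to $R(X)\sim N(0,I_d)$. The features are then passed to a simple model, such as linear regression or a nearest neighbor classifier. Since the classes have to fill out a normal distribution, it is natural to ask what shapes they take, and whether a linear rule can tell them apart. Theory for nonlinear dimension reduction and dependence maximization has concentrated on which information is retained \citep{lee,chen,liu}. This is unchanged by injective transformations of the features, so it does not address the question.

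Our problem is related to Gaussian noise stability. There, half-spaces are optimal at every volume \citep{borell}. \citet{isaksson} conjectured that simplex cones are optimal among partitions into $K$ cells of equal volume. \citet{heilman} proved this for $K=3$ and small correlation, by perturbing a first moment inequality of \citet{khot}. Simplex cones can fail to be optimal for $K\ge3$ unequal volumes \citep{hmn}, and also for equal volumes when $K$ is large \citep{lu}. Sharp first moment inequalities for general $K$ have recently been obtained on the sphere and in Gaussian space \citep{crit,synth}. These results do not determine the DDR optimum. Euclidean distance can be written in terms of Gaussian kernels, but each kernel changes the variance of the underlying measure, and the volume constraint is lost. The answer is also different: in DDR, half-spaces are optimal at one volume only.

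We prove the following results, all at the population level.
\begin{itemize}
\item For two balanced classes, in every dimension, the optimal representations are exactly those that send the classes to complementary half-spaces.
\item For $K$ balanced classes and all $d\ge d_0(K)$, they are exactly those that send the classes to the cones of a regular simplex.
\item For a general response, an optimal representation can have a redundant linear direction only under a rigid equidistance condition. This excludes linear separability of unbalanced classes when $d\ge K$, and it excludes the usual linear and logistic models when $d\ge2$.
\item A class of small probability $p$ is compressed to the scale $(\log 1/p)^{-1/2}$, and for $d\ge2$ every linear classifier has error at least $(1-o(1))p$.
\end{itemize}

Section \ref{setup} turns DDR into a partition problem. Section \ref{bal} treats balanced classes, and Section \ref{unbal} treats unbalanced classes and regression. Section \ref{pen} transfers the classification results to the penalized objective. Section \ref{concl} lists what remains open. Proofs are in the appendix.

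\section{Optimal representations and Gaussian partitions}\label{setup}

\subsection{Distance covariance as a quadratic form}

Let $X$ and $Y$ be random vectors with $\E|Y|^2<\infty$. We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|$ for the norm of $L^2(\gamma)$, where $\gamma=N(0,I_d)$. Let $\cM$ be the class of measurable maps $R$ with $R(X)\sim\gamma$. We call $R\in\cM$ \emph{optimal} if it maximizes over $\cM$ the squared distance covariance
\[
\cV[Z,Y]=\E|Z-Z'||Y-Y'|-2\E|Z-Z'||Y-Y''|+\E|Z-Z'|\,\E|Y-Y'|,
\]
where $Z=R(X)$ and primes denote independent copies.

For square integrable functions with values in a Hilbert space, put
\[
Q(g,\tilde g)=-\iint|x-y|\,\langle g(x),\tilde g(y)\rangle\,d\gamma(x)\,d\gamma(y),\qquad Q(g)=Q(g,g).
\]
If $g$ is centered under $\gamma$, then by \citet{szekely}, for a constant $C_d>0$,
\begin{equation}\label{fourier}
Q(g)=C_d\int\Big|\int e^{\mathrm i\xi\cdot x}g(x)\,d\gamma(x)\Big|^2|\xi|^{-d-1}d\xi .
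\end{equation}
Thus $Q$ is positive definite on centered functions. Choose a map $\iota$ into a Hilbert space with $|y-y'|=|\iota(y)-\iota(y')|^2$; see \citet{lyons}. Expanding the square gives, for $R\in\cM$,
\begin{equation}\label{VQ}
\cV[Z,Y]=2Q(g),\qquad g(z)=\E[\iota(Y)\mid Z=z]-\E\iota(Y).
\end{equation}
The energy distance between the laws of independent vectors $U$ and $V$ is $2\E|U-V|-\E|U-U'|-\E|V-V'|$. So $2|g(z)|^2$ is the energy distance between the law of $Y$ given $Z=z$ and the law of $Y$.

\subsection{Classification}

For classification we use the following setting.
\begin{enumerate}
\item[(C)] The law of $X$ has no atoms. The one-hot label $Y\in\{e_1,\dots,e_K\}$ is a function of $X$, and $p_i=\Pb(Y=e_i)>0$ for all $i$.
\end{enumerate}
The classes are \emph{balanced} if every $p_i=1/K$. A partition $(A_1,\dots,A_K)$ of $\R^d$ with $\gamma(A_i)=p_i$ is \emph{optimal} if it maximizes $\sum_iQ(1_{A_i}-p_i)$ among such partitions. For balanced classes, this means that it minimizes the mean distance between two points of the same class.

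\begin{lemma}\label{red}
Under (C), optimal representations exist. A map $R\in\cM$ is optimal if and only if there is an optimal partition such that $R(X)\in A_i$ almost surely on $\{Y=e_i\}$ for every $i$.
\end{lemma}

Optimal features therefore determine the label. The converse fails: every partition with the right volumes comes from a sufficient member of $\cM$, and Theorem \ref{two} shows that these need not be optimal. This corrects Theorem 3.2 of \citet{huang}, whose proof treats two uncorrelated variables as independent.

A linear classifier assigns to $z$ the smallest index maximizing $v_i\cdot z+b_i$. Let $\err(R)$ be the infimum of the misclassification probabilities of linear classifiers applied to $R(X)$. We call $R$ \emph{linearly separable} if $\err(R)=0$.

\section{Balanced classes}\label{bal}

\begin{theorem}\label{two}
Let $K=2$, $p_1=p_2$ and $d\ge1$. Up to null sets, the optimal partitions are exactly the pairs of complementary half-spaces whose boundary contains the origin.
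\end{theorem}

The main competitor is a separation by radius, with one class nearer to the origin than the other. The proof shows that any radial separation loses more in the angular directions than it gains.

\begin{theorem}\label{many}
For every $K\ge3$ there is $d_0(K)\ge K$ with the following property. If $d\ge d_0(K)$ and the classes are balanced, then, up to orthogonal transformations and null sets, the only optimal partition is
\[
A_i^*=\{z\in\R^d:\ z_i=\max_{j\le K}z_j\},\qquad i=1,\dots,K.
\]
\end{theorem}

The conclusion is exact for each such $d$. The class means form a regular simplex, and assigning a point to the nearest class mean makes no errors. DDR thus reproduces these two features of neural collapse while the representation stays exactly normal.

\section{Unbalanced classes and regression}\label{unbal}

\subsection{Rigidity}

The next result does not assume (C).

\begin{theorem}\label{rigid}
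Let $d\ge2$, let $R$ be optimal, and put $Z=R(X)$. Suppose that the conditional law of $Y$ given $Z$ depends only on the projection of $Z$ onto a proper linear subspace. Then the energy distance between the law of $Y$ given $Z=z$ and the law of $Y$ is the same for almost every $z$.
\end{theorem}

Unless this equidistance holds, the central subspace of $Y$ given $Z$ is all of $\R^d$, however simple the original regression is.

\begin{corollary}\label{cor}
Let $d\ge2$, let $R$ be optimal, and put $Z=R(X)$.
\begin{enumerate}
\item[(a)] Under (C), if $d\ge K$ and the classes are not balanced, then $\err(R)>0$. Hence, for $K=2$, and for $K\ge3$ with $d\ge d_0(K)$, the representation $R$ is linearly separable if and only if the classes are balanced.
\item[(b)] No model $Y=\beta_0+\beta\cdot Z+\varepsilon$ holds with $\beta\ne0$ and $\varepsilon$ independent of $Z$.
\item[(c)] For $Y\in\{0,1\}$, no model $\Pb(Y=1\mid Z)=\ell(\beta\cdot Z)$ holds with $\beta\neq0$ and $\ell$ strictly increasing.
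\end{enumerate}
\end{corollary}

For example, let $X$ be standard normal and $Y=X_1+\varepsilon$ with independent noise. The projection of $X$ onto its first $d\ge2$ coordinates is sufficient and normal, but it is not optimal.

\subsection{Rare classes}

\begin{theorem}\label{rare}
Fix $d\ge2$. Assume (C) with $K=2$ and $p=p_1$ sufficiently small. Let $R$ be optimal, $Z=R(X)$ and $b=\E[Z\mid Y=e_1]$. Then, with $C$ depending only on $d$,
\[
\E\big[\,|Z-b|\ \big|\ Y=e_1\big]\le\frac{C}{\sqrt{\log(1/p)}},\qquad
\err(R)\ge p\Big(1-\frac{C}{\log\log(1/p)}\Big).
\]
Moreover, for each $\eta>0$, every half-space $H$ with $\Pb(Z\in H\mid Y=e_1)\ge\eta$ satisfies
\[
\Pb(Y=e_1\mid Z\in H)\le C_{d,\eta}\,(\log(1/p))^{-(d-1)/2}.
\]
\end{theorem}

Always predicting the majority class has error $p$. A linear probe therefore improves on this by a vanishing fraction, although the Bayes error on the same features is zero. Normality alone does not cause this, since some members of $\cM$ send the rare class to a half-space.

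\section{The penalized objective}\label{pen}

DDR is trained through the Lagrangian $\cL_\lambda(R)=-\cV[R(X),Y]+\lambda\,\mathrm{KL}(\mu_{R(X)}\Vert\gamma)$, where $\mu_{R(X)}$ is the law of $R(X)$. The classification results describe its near minimizers when the penalty is large.

\begin{lemma}\label{limit}
Assume (C). Let $\lambda_n\to\infty$, and let measurable maps $R_n$ satisfy $\cL_{\lambda_n}(R_n)\le-\max_{R\in\cM}\cV[R(X),Y]+o(1)$. Then every limit point of $\err(R_n)$ equals $\err(R)$ for some optimal $R$.
\end{lemma}

In the dimensions covered by the equivalence in Corollary \ref{cor}(a), the linear error thus tends to zero for balanced classes and has a positive lower limit otherwise.

\section{Conclusion and future work}\label{concl}

The linear structure of optimal DDR features depends on class balance. This gives a reason to resample the classes to equal frequencies when the features are meant for a linear classifier. It also shows that poor accuracy of a linear probe need not mean that DDR has lost information.

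Several cases remain open. Our proof gives no explicit value of $d_0(K)$, and we do not know whether simplex cones are optimal for all $d\ge K-1$. We have not identified the unbalanced optimal partitions exactly. Finally, we have not determined the minimizers of $\cL_\lambda$ for a fixed $\lambda$.

\section{Appendix}

Unless stated otherwise, $x$ and $y$ are independent standard normal vectors inside expectations.

\subsection{Proofs of Lemmas \ref{red} and \ref{limit}}

\begin{proof}[Proof of Lemma \ref{red}]
Let $p=(p_i)$, and let $\mathcal P$ be the set of measurable maps $f$ from $\R^d$ to the probability simplex with $\E f=p$. For $R\in\cM$, the function $f(z)=\E[Y\mid Z=z]$ lies in $\mathcal P$. Taking $\iota(y)=2^{-1/4}y$ in \eqref{VQ} gives $\cV[Z,Y]=\sqrt2\,Q(f-p)$.

The set $\mathcal P$ is convex and weakly compact in $L^2(\gamma)$. On it, $Q(f-p)$ is strictly convex, and it is weakly continuous because its kernel is square integrable. So the maximum is attained, and only at extreme points. Suppose two coordinates of $f$ exceed some $\eta>0$ on a set of positive measure. Splitting this set into halves and moving mass $\pm\eta$ between the two coordinates shows that $f$ is not extreme. Thus all maximizers are partitions. Finally, every partition in $\mathcal P$ arises from some $R\in\cM$, because the atomless law of $X$ given $Y=e_i$ can be pushed forward to $\gamma(\cdot\mid A_i)$.
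\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
Put $Z_n=R_n(X)$ and $k_n=\mathrm{KL}(\mu_{Z_n}\Vert\gamma)$. We have $\cV[Z_n,Y]\le C\E|Z_n|$, and the entropy inequality gives $\E|Z_n|^2\le4k_n+4\log\E e^{|x|^2/4}$. Hence $\lambda_nk_n\le C(1+k_n)$, so $k_n\to0$ and the second moments are bounded. By Pinsker's inequality and Cauchy--Schwarz, $\int(1+|z|)\,d|\mu_{Z_n}-\gamma|\to0$.

With $f_n(z)=\E[Y\mid Z_n=z]$, it follows that $\E f_n(x)\to p$ and $\cV[Z_n,Y]=\sqrt2\,Q(f_n-p)+o(1)$. Every weak limit point $f$ is therefore an optimal partition. Since $|f_n|\le1=|f|$, convergence along the subsequence is strong. So the joint laws of $(Z_n,Y)$ converge in total variation along it, and the errors of all classifiers converge uniformly.
\end{proof}

\subsection{Proof of Theorem \ref{two}}

Let $h(x)=\sign(x_1)$. We show that $Q(f)\le Q(h)$ whenever $|f|\le1$ and $\E f=0$, with equality only if $f(x)=\sign(v\cdot x)$ for some $v\neq0$.

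For $d=1$ we have $Q(f)=2\int G(t)^2dt$, where $G(t)=\int_{-\infty}^tf\,d\gamma$. Also $|G(t)|\le\gamma([|t|,\infty))$, with equality for all $t$ exactly when $f=\pm h$.

Now let $d\ge2$. Write $x=r\theta$ and $y=s\theta'$ in polar coordinates, and put
\[
f_r(\theta)=f(r\theta),\qquad m(r)=\E_\theta f_r,\qquad \mu=\E r,\qquad a=\E|\theta_1|.
\]
We use the standard identities $a^2\mu^2=2/\pi$, $\E r^3=(d+1)\mu$ and $\E r^{-1}=\mu/(d-1)$. For functions on the sphere, with bars denoting means, define
\[
B_k(u,v)=\E\big[k(\theta\cdot\theta')(u(\theta)-\bar u)(v(\theta')-\bar v)\big].
\]
Rotation invariance gives
\begin{equation}\label{split}
Q(f)=\E_{r,s}B_{k_{rs}}(f_r,f_s)+Q(m),\qquad k_{rs}(t)=-\sqrt{r^2+s^2-2rst}.
\end{equation}
We bound the angular and radial terms separately and then combine them.

\medskip\noindent\textbf{A. The angular term}

\begin{lemma}\label{sphere}
If $k$ is continuous and nondecreasing and $|u|\le1$, then $B_k(u,u)\le(1-\bar u^2)B_k(h,h)$.
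\end{lemma}

\begin{proof}
By bilinearity, each argument of $B_k$ can in turn be replaced by a $\pm1$-valued function with the same mean, without decreasing the value. The inequality of \citet{bt} states that $\E[k(\theta\cdot\theta')1_{C_1}(\theta)1_{C_2}(\theta')]$ does not decrease when $C_1$ and $C_2$ are replaced by concentric caps of the same measures. After a change of sign, we may therefore take $u=2\cdot1_C-1$, where $C$ is a cap of measure $q\le1/2$.

Let $\alpha$ be the angle between $\theta$ and $\theta'$, and put $n(\alpha)=\Pb(\theta\in C,\theta'\notin C\mid\alpha)$. A uniformly random great circle meets $C$ in an arc of length $L\le\pi$. Hence $n(\alpha)=\E\min(\alpha,L)/(2\pi)$, which is concave. For a hemisphere this equals $\alpha/(2\pi)$. It follows that
\[
(1-\bar u^2)B_k(h,h)-B_k(u,u)=4\E[k(\cos\alpha)\Delta(\alpha)],\qquad \Delta(\alpha)=n(\alpha)-2q(1-q)\alpha/\pi.
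\]
The function $\Delta$ is concave and $\Delta(0)=0$. It has mean zero, since $\E n(\alpha)=q(1-q)$ and $\E\alpha=\pi/2$. So it is nonnegative up to some $\alpha_0$ and nonpositive afterwards. The right side equals $4\E[(k(\cos\alpha)-k(\cos\alpha_0))\Delta(\alpha)]\ge0$.
\end{proof}

\noindent\textbf{B. The radial term}

Jensen's inequality under the size-biased law of $s$ gives
\begin{equation}\label{jensen}
\E\frac{s}{\sqrt{t^2+s^2}}\ge\frac{\mu}{\sqrt{t^2+d+1}},\qquad t\ge0.
\end{equation}
Define $w(r)=a^2\mu r/\sqrt{r^2+d+1}$. By \eqref{jensen}, $\E w\ge(2/\pi)/\sqrt{2d+2}$.

\begin{lemma}\label{radial}
We have $Q(m)\le\tau_d\,\E[wm^2]$, where $\tau_d<1$ for $d\ge4$ and $\tau_2,\tau_3<1.2$. For $d=2,3$ we also have $Q(m)<0.7\,\E w$.
\end{lemma}

\begin{proof}
On signed measures of mass zero with a first moment, $\|\sigma\|_*^2=-\iint|x-y|\,d\sigma\,d\sigma$ defines an inner product norm. Let $\sigma_r$ be uniform on the sphere of radius $r$, and put $D(r,s)=\E_{\theta,\theta'}|r\theta-s\theta'|$. Since $\E m=0$, Cauchy--Schwarz gives, for any probability measure $\nu$ with a first moment,
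\begin{equation}\label{trace}
Q(m)=\big\|\E[m(r)(\sigma_r-\nu)]\big\|_*^2\le\E[wm^2]\;\E\frac{\|\sigma_r-\nu\|_*^2}{w(r)}.
\end{equation}
The same argument with weight $1$ and $\nu=\gamma$ gives $Q(m)\le\mu(\sqrt2-D(1,1))$. For $d=2$ we have $D(1,1)=4/\pi$, so this bound is below $0.177$, while $0.7\,\E w>0.181$. For $d=3$ we have $D(1,1)=4/3$, and the two numbers are $0.130$ and $0.157$. This proves the last assertion. It remains to bound the final factor in \eqref{trace}, which we call $\tau_d$.

\emph{Case $d\ge3$.} Put $\zeta=\sqrt{(1-t)/2}$ and $g(t)=\sqrt{r^2+s^2-2rst}-(r+s)\zeta$, so that $\|\sigma_r-\sigma_s\|_*^2=2\E g(\theta\cdot\theta')$. Since $r^2+s^2-2rst\ge(r+s)^2\zeta^2$ and $16r^2s^2\le(r+s)^4$,
\[
g''(t)=\frac{r+s}{16\zeta^3}-\frac{r^2s^2}{(r^2+s^2-2rst)^{3/2}}\ge0.
\]
Thus $g(t)+g(-t)$ is nondecreasing on $[0,1]$, whereas the density of $|\theta\cdot\theta'|$ is nonincreasing. Comparing with the uniform density gives
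\[
\|\sigma_r-\sigma_s\|_*^2\le\int_{-1}^1g(t)\,dt=\frac{2(r-s)^2}{3\max(r,s)}.
\]
Take $\nu=\sigma_{r_0}$ with $r_0^2=d-1$. Then $\sqrt{r^2+d+1}/\max(r,r_0)\le\sqrt{2d/(d-1)}$ and $\E[(r-r_0)^2/r]=2(\mu-r_0)$. The inequality $\Gamma(t+1)/\Gamma(t+\frac12)\ge\sqrt{t+1/4}$ \citep{watson} gives $\mu^2\le d^2/(d+\frac12)$. Therefore
\[
\tau_d\le\frac{2\pi}3\sqrt{\frac{2d}{d-1}}\,\mu(\mu-r_0)
\le\frac{2\pi}3\sqrt{\frac{2d}{d-1}}\;\frac{d+1}{2d+1}\Big(1+\sqrt{1-\tfrac{d+1}{2d^2}}\Big)^{-1}.
\]
The right side decreases with $d$. It is below $1.11$ at $d=3$ and below $0.991$ at $d=4$.

\emph{Case $d=2$.} Since $\sqrt{r^2+3}\le\sqrt5\,e^{(r^2-2)/10}$, the density of $r$ divided by $w$ is at most $(\pi^2/4)\sqrt5\,e^{-1/5}\sqrt{5/4}$ times the half-normal density of scale $\sqrt{5/4}$. Let $\nu$ be the mixture of the $\sigma_r$ under this half-normal law. By homogeneity,
\[
\tau_2\le\frac{\pi^2}{4}\sqrt5\,e^{-1/5}\,\frac54\Big(\E D(r_1,r_2)-\frac4\pi\sqrt{\frac2\pi}\Big),
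\]
where $r_1,r_2$ are independent standard half-normal variables. Write $(r_1,r_2)=\rho(\cos\beta,\sin\beta)$. Here $\beta$ is uniform on $[0,\pi/2]$ and independent of $\rho$, and $\E\rho=\sqrt{\pi/2}$. From $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$ we get $D(r_1,r_2)\le\rho(1-\sin^2(2\beta)/16)$. So $\E D(r_1,r_2)\le\frac{31}{32}\sqrt{\pi/2}$, and $\tau_2<5.65\times0.199<1.2$.
\end{proof}

\noindent\textbf{C. Combining the bounds}

Let $\kappa(r)=(d+1)^{1/4}r/\sqrt{r^2+d+1}$, which is a multiple of $w$. By Cauchy--Schwarz,
\[
\kappa(r)\kappa(s)\le\frac{rs}{r+s}\le k_{rs}'(t).
\]
Hence $\tilde k(t)=k_{rs}(t)-\kappa(r)\kappa(s)t$ is nondecreasing, and its Taylor coefficients of positive order are nonnegative. Each form $B_{t^n}$ is positive semidefinite, so $B_{\tilde k}$ is too. Lemma \ref{sphere} gives
\[
B_{\tilde k}(f_r,f_s)\le\Big(1-\frac{m(r)^2+m(s)^2}2\Big)B_{\tilde k}(h,h).
\]
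Keeping only the linear term gives $B_{\tilde k}(h,h)\ge a^2\big(rs/\sqrt{r^2+s^2}-\kappa(r)\kappa(s)\big)$. Put $N=\E[wm^2]/\E w\in[0,1]$ and $v=\E[\kappa(r)f(x)\theta]$. Then \eqref{split} and \eqref{jensen} yield
\begin{equation}\label{deficit}
Q(h)-Q(f)\ge N\,\E w-Q(m)+\big\{a^2(\E\kappa)^2(1-N)-|v|^2\big\}.
\end{equation}

Lemma \ref{sphere} with $k(t)=t$ gives $|\E_\theta[\theta f_r]|\le a\sqrt{1-m^2}$. By Cauchy--Schwarz, the term in braces is nonnegative. For $d\ge4$, the right side of \eqref{deficit} is therefore positive whenever $N>0$.

For $d=2,3$ we improve this step. For a given mean, $|\E_\theta[\theta f_r]|$ is largest when $f_r$ is $1$ on a cap and $-1$ elsewhere. The value is then $a\cos(\pi m/2)\le a(1-m^2)$ for $d=2$, and $a(1-m^2)$ for $d=3$. Hence $|v|\le a(1-N)\E\kappa$. Also $a^2(\E\kappa)^2\ge\E w/\sqrt2$ by \eqref{jensen}. So
\[
Q(h)-Q(f)\ge N\Big(1+\frac{1-N}{\sqrt2}\Big)\E w-Q(m).
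\]
For $0<N\le0.7$ the factor in parentheses exceeds $1.2$, and the first part of Lemma \ref{radial} makes this positive. For $N>0.7$ the second part does.

Finally, if $N=0$, then in every dimension \eqref{deficit} gives $Q(h)-Q(f)\ge a^2(\E\kappa)^2-|v|^2\ge0$. Equality forces $v\neq0$ and $\E[\kappa f\,v\cdot\theta]=\E[\kappa|v\cdot\theta|]$, that is, $f=\sign(v\cdot x)$. \qed

\subsection{Proof of Theorem \ref{many}}

We show that for large $d$ the form $Q$ is close to a form involving only first moments and one radial moment. This forces an optimal partition to be near the simplex partition. A strict second variation bound then forces equality. The scheme of localizing near a first moment maximizer was used by \citet{heilman}.

Constants $C$ may depend on $K$ but not on $d$. Write $x_{[K]}=(x_1,\dots,x_K)$, $f^*=(1_{A_i^*})_i$, and
\[
\Pi=I_K-\one\one^T/K,\qquad c=\frac{\E\max_{i\le K}x_i}{K-1},\qquad u=\frac{|x|^2-d}{\sqrt{2d}},\qquad u'=\frac{\sum_{k>K}(x_k^2-1)}{\sqrt{2(d-K)}}.
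\]
By symmetry, $\E[f^*x^T]=[c\Pi,0]$. Also $\|u-u'\|\to0$ as $d\to\infty$. Gaussian integration by parts gives $Q(x_1)=\frac{d-1}d\E|x-y|^{-1}\le(2d)^{-1/2}$. Let $\hQ=Q/Q(x_1)$, and let $T$ be the operator on centered functions with $\E[\tilde g\,Tg]=\hQ(g,\tilde g)$. We apply $T$ to vectors coordinatewise. Put $\|g\|_{H^2}^2=\E(|g|^2+|\nabla g|^2+|\nabla^2g|^2)$.

\medskip\noindent\textbf{A. The form in high dimension}

\begin{lemma}\label{spec}
The functions $x_1,\dots,x_d,2u$ are orthonormal for $\hQ$. Let $P$ be the projection in $L^2(\gamma)$ onto the orthogonal complement of these functions and the constants. For $d\ge12$ and centered $g$,
\[
\hQ(Pg)\le C\|g\|^2/d,\qquad \|PTg\|_{H^2}^2\le C\hQ(g)/d.
\]
\end{lemma}

\begin{proof}
The Hermite polynomials of degree $n$ split orthogonally into spaces $E_{k\ell}$ with $2k+\ell=n$. For $g\in E_{k\ell}$ there is a homogeneous harmonic polynomial $H$ of degree $\ell$ such that
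\[
\E[ge^{\mathrm i\xi\cdot x}]=\mathrm i^n|\xi|^{2k}H(\xi)e^{-|\xi|^2/2},\qquad \|g\|^2=2^nk!\,(d/2)_j\,\E H(\theta)^2 .
\]
Here $j=k+\ell$ and $(\cdot)_j$ is the rising factorial. By \eqref{fourier}, $\hQ(g)=\beta_{k\ell}\|g\|^2$, where
\[
\beta_{k\ell}=\frac{d\,\Gamma(n-\frac12)}{\Gamma(\frac12)\,2^nk!\,(d/2)_j}\le\frac{d\,j!}{(d/2)_j},
\]
using $n!\le2^nk!j!$. The case $j=1$ consists of the linear functions, with $\beta_{01}=1$, and of $u$, with $\beta_{10}=1/4$. Their orthogonality follows from reflection symmetry.

For $j\ge2$ and $d\ge12$, the last bound is at most $Cd^{-1}j^{-5}$. Hence $\sum_{k+\ell\ge2}(1+n^2)\beta_{k\ell}\le C/d$. The first estimate follows from the triangle inequality for $\hQ^{1/2}$ and Cauchy--Schwarz. For the second, let $g_{k\ell}$ be the component of $Tg$ in $E_{k\ell}$. Then $\|g_{k\ell}\|^2=\hQ(g,g_{k\ell})$, so $\|g_{k\ell}\|^2\le\beta_{k\ell}\hQ(g)$. Sum these bounds using $\|g_{k\ell}\|_{H^2}^2=(1+n^2)\|g_{k\ell}\|^2$.
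\end{proof}

Consequently, for centered scalar functions,
\begin{equation}\label{approx}
\hQ(g,\tilde g)=\E[gx]\cdot\E[\tilde gx]+\tfrac14\E[gu]\E[\tilde gu]+O(d^{-1/2})\|g\|\|\tilde g\|.
\end{equation}

We also need a pointwise bound on $F^*=T(f^*-\one/K)$. Let $\sigma$ exchange coordinates $i,j\le K$. For $x_i\ge x_j$,
\[
Q(x_1)(F_i^*-F_j^*)(x)=\int_{A_i^*}(|x-\sigma y|-|x-y|)\,d\gamma(y)
\ge\int_{A_i^*}\frac{(x_i-x_j)(y_i-y_j)\,d\gamma(y)}{\sqrt{|x|^2+|y|^2-x\cdot(y+\sigma y)}}.
\]
The measure $(y_i-y_j)1_{A_i^*}d\gamma$ has mass $c$, and its density involves only $K$ coordinates. Jensen's inequality therefore gives, for some $C_0=C_0(K)>0$,
\begin{equation}\label{margin}
F_i^*-F_j^*\ge c\,\omega(x)(x_i-x_j)\ \text{ on }A_i^*,\qquad \omega(x)=\Big(\frac{2d}{|x|^2+C_0|x|+d+C_0}\Big)^{1/2}.
\end{equation}
Note that $1/\omega\le C(1+|x|^2/d)$, and that $\|1/\omega-1\|\to0$ as $d\to\infty$.

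\medskip\noindent\textbf{B. The second variation}

For $\psi:\R^d\to\R^K$ write $\psi_{ji}=\psi_j-\psi_i$ and
\[
\Lambda(\psi)=\sum_{i\ne j}\E\big[1_{A_i^*}\big(\psi_{ji}-c\,\omega\,(x_i-x_j)\big)_+\big].
\]

\begin{lemma}\label{local}
Let $\alpha\in\R^K$, and let $W$ be a symmetric $K\times K$ matrix with $W\one=0$. There is $b\in\R^K$ with the following property. If $d\to\infty$, $\epsilon\downarrow0$, and $\psi=Wx_{[K]}+b+\alpha u+\rho$ with $\|\rho\|_{H^2}\to0$, then
\[
\limsup\frac{2\Lambda(\epsilon\psi)}{\epsilon^2}\le|W|^2+|\alpha|^2-\frac1{2K}\sum_{i<j}(W_{ii}+W_{jj}-2W_{ij})^2 .
\]
The last sum is positive unless $W=0$. The same bound holds with $\omega$ replaced by $1$.
\end{lemma}

\begin{proof}
Absorb $\alpha(u-u')$ into $\rho$, and put $\psi^0=Wx_{[K]}+b+\alpha u'$. Integration by parts gives $\E|x|^2g^2\le2d\,\E g^2+4\E|\nabla g|^2$. Hence
\begin{equation}\label{rem}
\E\big[(1+|x|^2/d)(|\rho|^2+|\nabla\rho|^2)\big]\to0.
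\end{equation}
Fix $i\ne j$ and $\eta\in(0,1)$. Write $x=\bar x+te$, where $e=(e_i-e_j)/\sqrt2$ and $\bar x\perp e$. On $A_i^*$ we have $t\ge0$.

The region $t>\eta$ contributes to the $(i,j)$ term at most
\[
\frac{\epsilon^2}{\sqrt2c\eta}\,\E\big[\psi_{ji}^2\,\omega^{-1};\ \epsilon|\psi_{ji}|>\sqrt2c\eta\,\omega\big]=o(\epsilon^2).
\]
Indeed, the event has probability tending to zero, $\psi^0$ is bounded in every $L^q$ with $q<\infty$, $1/\omega$ is bounded in $L^2$, and \eqref{rem} controls $\rho$.

If $x\in A_i^*$ and $t\le\eta$, then $\bar x$ lies in $S_\eta=\{\bar x:\bar x_i\ge\max_{k\le K}\bar x_k-\eta\}$, and $\omega(x)\ge\omega(\bar x+e)$. Integrating in $t$ bounds the contribution of this region by
\[
\frac{\epsilon^2}{2\sqrt2c\sqrt{2\pi}}\;\E\bigg[\frac{1_{S_\eta}(\bar x)}{\omega(\bar x+e)}\Big(\psi^0_{ji}(\bar x)_++C\eta+\sup_{0\le t\le1}|\rho_{ji}(\bar x+te)|\Big)^2\bigg].
\]
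The supremum is negligible, by \eqref{rem} and the bound $\sup_{[0,1]}g^2\le2\int_0^1(g^2+g'^2)$. The factor $1/\omega(\bar x+e)$ tends to $1$ in $L^2$. The divergence theorem and $\E[f^*x^T]=[c\Pi,0]$ show that the facet $S_0$ has Gaussian area $\Pb(\bar x\in S_0)/\sqrt{2\pi}=\sqrt2c/K$.

Add the $(i,j)$ and $(j,i)$ terms, let $d\to\infty$, and then let $\eta\to0$. Since $u'$ is standardized and independent of $x_{[K]}$, we obtain
\[
\limsup\frac{2\Lambda(\epsilon\psi)}{\epsilon^2}\le\frac1K\sum_{i<j}\Big\{\E_{ij}\big(w_{ij}\cdot x_{[K]}+b_i-b_j\big)^2+(\alpha_i-\alpha_j)^2\Big\}.
\]
Here $w_{ij}=W(e_i-e_j)$, and $\E_{ij}$ refers to normalized Gaussian measure on the facet.

Under $\E_{ij}$, the coordinates $x_i,x_j$ have a common mean $m_1$, and the other coordinates of $x_{[K]}$ have a common mean $m_2$. Neither depends on $(i,j)$. Since $W$ is symmetric and $W\one=0$,
\[
\E_{ij}[w_{ij}\cdot x_{[K]}]=(m_1-m_2)(W_{ii}-W_{jj}).
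\]
The choice $b_i=-(m_1-m_2)W_{ii}$ thus removes all the means. A standard normal law restricted to a convex set has covariance at most the identity \citep{bl}. Applied within the hyperplane $e^\perp$, this bounds the remaining variance by $|w_{ij}|^2-(w_{ij}\cdot e)^2$. Now use $\sum_{i<j}|w_{ij}|^2=K|W|^2$ and $\sum_{i<j}(\alpha_i-\alpha_j)^2\le K|\alpha|^2$.

If the last sum in the statement vanishes, then $W_{ij}=(W_{ii}+W_{jj})/2$, so $W=\Pi W\Pi=0$. The proof for $\omega=1$ is the same.
\end{proof}

\noindent\textbf{C. First moments}

For a positive semidefinite $K\times K$ matrix $\Sigma$, define the continuous function
\[
G(\Sigma)=\inf_{b\in\R^K}\Big\{\E\max_i(\xi_i+b_i)-\frac1K\sum_ib_i\Big\},\qquad\xi\sim N(0,\Sigma).
\]
We do not claim the next inequality as new. Deriving first moment bounds from concavity in a Gram matrix is due to \citet[Theorems 3.1 and 3.8]{crit}; see \citet[Section 5.5]{synth} for Gaussian space. We prove the form we need, using the Bochner argument for matrix weights of \citet{cordero}.

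\begin{lemma}\label{gram}
If $\Sigma\one=0$, then $G(\Sigma)\le c\sqrt{(K-1)\tr\Sigma}$, with equality only for multiples of $\Pi$.
\end{lemma}

\begin{proof}
\emph{A Poincar\'e inequality.} Fix a $K\times K$ matrix $V$ with columns $v_k$, and $b\in\R^K$. For $x\in\R^K$ let $q(x)$ be the probability vector proportional to $(e^{(Vx+b)_i})_i$. On maps $g:\R^K\to\R^K/\R\one$ use the inner product $(g,h)=\E\Cov_{q(x)}(g(x),h(x))$. Let a tilde denote centering under $q(x)$, and multiply vectors coordinatewise. Differentiating $q$ gives
\[
\partial_k^*g=-\partial_kg+x_kg-\tilde v_k\tilde g,\qquad
[\partial_l,\partial_k^*]g=\delta_{kl}g+\Cov_q(v_k,v_l)g+\Cov_q(g,v_l)v_k .
\]
Put $\mathcal A=\sum_k\partial_k^*\partial_k$. For smooth $g$ with compact support, it follows that
\[
(\mathcal Ag,\mathcal Ag)=(g,\mathcal Ag)+\sum_{k,l}(\partial_k\partial_lg,\partial_k\partial_lg)
+\tfrac12\E\Big|\sum_k(v_k\otimes\partial_kg+\partial_kg\otimes v_k)\Big|_q^2,
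\]
where $|\cdot|_q$ is the tensor norm induced by $\Cov_q$.

The nonnegative operator $\mathcal A$ is essentially self-adjoint. Indeed, a square integrable solution of $\mathcal Ag=-g$ is smooth and satisfies $(\chi g,\chi g)\le(|\nabla\chi|g,|\nabla\chi|g)$ for all cutoffs $\chi$, so it vanishes. The displayed identity now places the spectrum in $\{0\}\cup[1,\infty)$, and the kernel consists of the constant maps. Applying this spectral gap to $g=VHx$ gives
\begin{equation}\label{poinc}
\min_{b'}\E\Var_q(VHx+b')\le\sum_k\E\Var_q(VHe_k).
\end{equation}

\emph{Concavity.} Define $G_1$ as $G$, with $\max_it_i$ replaced by $\log\sum_ie^{t_i}$. Modulo constants, its minimizer $b$ is unique and nondegenerate. Let $V$ be invertible and $H$ symmetric. Use the expansion $V(I+2tH)^{1/2}=V(I+tH-t^2H^2/2+\cdots)$, and evaluate $q$ at the minimizer for $t=0$. Then
\[
\frac{d^2}{dt^2}\Big|_{t=0}G_1\big(V(I+2tH)V^T\big)=\min_{b'}\E\Var_q(VHx+b')-\E\langle q,VH^2x\rangle .
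\]
By Gaussian integration by parts, the last expectation is the right side of \eqref{poinc}. So $G_1$ is concave on positive definite matrices, and by continuity on semidefinite ones. Hence $G(\Sigma)=\lim_{\beta\to\infty}G_1(\beta^2\Sigma)/\beta$ is concave.

The average of $\Sigma$ over permutations of the labels is $s^2\Pi$, where $s^2=\tr\Sigma/(K-1)$. Thus $G(\Sigma)\le G(s^2\Pi)\le sc(K-1)$, which is the claimed bound.

\emph{Equality.} Suppose equality holds for some other $\Sigma$, scaled so that $\tr\Sigma=c^2(K-1)$. By concavity, $\Sigma_t=(1-t)c^2\Pi+t\Sigma$ satisfies $G(\Sigma_t)\ge c^2(K-1)$. Write $\Sigma_t^{1/2}=c\Pi+\epsilon W_t$ with $|W_t|=1$. Along a sequence $t\to0$, we have $\epsilon\to0$ and $W_t\to W$. Taking traces gives $2c\epsilon\tr W_t+\epsilon^2=0$.

Let $b$ be given by Lemma \ref{local}, and put $\psi=W_tx_{[K]}+b$. Use the offsets $\epsilon b$ in $G$, and on $A_i^*$ compare the maximum with its $i$th term. With $\omega=1$ this gives
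\[
G(\Sigma_t)\le c^2(K-1)+c\epsilon\tr W_t+\Lambda(\epsilon\psi)=c^2(K-1)-\epsilon^2/2+\Lambda(\epsilon\psi).
\]
Here $\Lambda$ does not depend on $d$. By Lemma \ref{local}, the right side is eventually below $c^2(K-1)$, a contradiction.
\end{proof}

Let $f$ map a Gaussian space of any dimension to the probability simplex, with $\E f=\one/K$, and put $M=\E[fx^T]$. Then $|M|^2=\E\langle f,Mx\rangle$. The definition of $G$ and Lemma \ref{gram} give
\begin{equation}\label{first}
|M|^2\le G(MM^T)\qquad\text{and hence}\qquad|M|^2\le c^2(K-1).
\end{equation}

\noindent\textbf{D. Completion of the proof}

Suppose that, along a sequence $d\to\infty$, there are optimal partitions $f=(1_{A_i})_i$ that are not orthogonal images of $f^*$. We pass to subsequences without comment.

First rotate so that $M=\E[fx^T]$ vanishes outside its first $K$ columns. Let $\hat u$ be the increasing function of $u'$ that is standard normal. The central limit theorem and convergence of second moments give $\|u-\hat u\|\to0$. Applying \eqref{first} to $\E[f\mid x_{[K]},\hat u]$ yields
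\[
|M|^2+|\E[fu]|^2\le c^2(K-1)+o(1).
\]
On the other hand, comparison with $f^*$ and \eqref{approx} give
\[
|M|^2+\tfrac14|\E[fu]|^2\ge c^2(K-1)-o(1).
\]
Hence $|M|^2\to c^2(K-1)$. By \eqref{first} and the equality case of Lemma \ref{gram}, $MM^T\to c^2\Pi$.

Let $M'=\E[T(f-\one/K)\,x^T]$. By \eqref{approx}, $|M'-M|\to0$. Using the polar decomposition, rotate again so that $M'=[S,0]$ with $S=(M'M'^T)^{1/2}$. Then $S\one=0$ and $S\to c\Pi$. It follows that
\[
\E\big[\max_{i\le K}x_i-\langle f,x_{[K]}\rangle\big]\to0.
\]
The gap between the two largest of $x_1,\dots,x_K$ is almost surely positive, and its law does not depend on $d$. So $\delta=f-f^*$ satisfies $\|\delta\|\to0$. Thus $\epsilon=\hQ(\delta)^{1/2}$ is positive and tends to zero.

By symmetry, the linear part of $F^*$ is a multiple of $\Pi x_{[K]}$. So the linear part of $T\delta$ is a symmetric matrix annihilating $\one$, applied to $x_{[K]}$. Lemma \ref{spec} and Bessel's inequality for $\hQ$ give, along a subsequence,
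\[
T\delta/\epsilon=Wx_{[K]}+\alpha u+\rho,\qquad |W|^2+4|\alpha|^2\le1,\qquad\|\rho\|_{H^2}\to0,
\]
with fixed $\alpha$ and fixed symmetric $W$ satisfying $W\one=0$. Put $\psi=T\delta/\epsilon+b$, with $b$ from Lemma \ref{local}.

Optimality of $f$ gives $2\E\langle F^*,\delta\rangle+\epsilon^2\ge0$. Since $\E\delta=0$, we have $\E\langle\epsilon\psi,\delta\rangle=\epsilon^2$. Therefore, by \eqref{margin},
\[
\epsilon^2\le2\E\langle\epsilon\psi+F^*,\delta\rangle\le2\Lambda(\epsilon\psi).
\]
But Lemma \ref{local} gives $\limsup2\Lambda(\epsilon\psi)/\epsilon^2<1$. Indeed, its bound is strictly below $|W|^2+|\alpha|^2\le1$ if $W\ne0$, and is at most $1/4$ if $W=0$. This contradiction proves the theorem. \qed

\subsection{Proofs of Theorem \ref{rigid} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{rigid}]
After a rotation, write $z=(x,w)\in\R^{d-1}\times\R$, where the function $g$ in \eqref{VQ} depends only on $x$. We must show that $|g|$ is constant. Let $\phi_d$ and $\phi$ be the standard normal densities in dimensions $d$ and $d-1$. The potential $F(z)=-\int|z-z'|g(z')\,d\gamma(z')$ is continuously differentiable.

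Let $v$ be a smooth, compactly supported vector field with $\operatorname{div}(\phi_dv)=0$. Its flow preserves $\gamma$, so composing it with $R$ stays in $\cM$. Differentiating the objective gives $\int\langle\partial_vF,g\rangle\,d\gamma=0$. For test functions $\zeta(x)$ and $\eta(w)$, and $j<d$, take
\[
\phi_dv=\big(\zeta(x)\eta'(w)e_j,\,-\partial_j\zeta(x)\eta(w)\big).
\]
Integration by parts in $w$ gives $\int\eta'J\,dw=0$, where
\[
J(w)=\int\big\langle\partial_j(\zeta F(\cdot,w)),g\big\rangle\,dx .
\]
So $J$ is constant.

Put $G_t(x)=\int e^{-t|x-y|^2}g(y)\phi(y)\,dy$ and $J_t=\int\langle\partial_j(\zeta G_t),g\rangle\,dx$. The function $J_t$ is continuous in $t$. It is $O(t)$ near zero because $g$ is centered, and it is bounded for $t\ge1$ by Young's inequality. The formula $|z|=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t|z|^2})t^{-3/2}dt$ gives
\[
J(w)=\frac1{\sqrt{4\pi}}\int_0^\infty\exp\Big(-\frac{tw^2}{1+2t}\Big)\frac{J_t\,dt}{t^{3/2}\sqrt{1+2t}} .
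\]
This tends to zero as $w\to\infty$, so $J\equiv0$. By uniqueness of Laplace transforms, $J_t=0$ for every $t>0$.

We finish with a commutator argument of the type used by \citet{diperna}. Let $k_t$ be the probability density proportional to $e^{-t|x|^2}$. Put $h=g\phi\in L^2(dx)$, and write $\zeta=\chi\phi$. Since $\partial_jk_t$ is odd, $J_t=0$ becomes
\[
\int\partial_j\zeta\,\langle k_t*h,g\rangle\,dx+\frac12\iint(\chi(x)-\chi(y))\,\partial_jk_t(x-y)\langle h(x),h(y)\rangle\,dx\,dy=0 .
\]
Let $t\to\infty$. Expand $\chi$ to first order, and use $\int x_l\partial_jk_t\,dx=-\delta_{jl}$ and the continuity of translation in $L^2$. The second term tends to $-\frac12\int\partial_j\chi\,|h|^2dx$. Hence
\[
0=\int|g|^2\big(\phi\,\partial_j(\chi\phi)-\tfrac12\phi^2\partial_j\chi\big)dx=\frac12\int|g|^2\,\partial_j(\chi\phi^2)\,dx .
\]
The test function $\chi\phi^2$ is arbitrary, so $|g|^2$ is constant almost everywhere.
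\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Suppose $\err(R)=0$. The optimal partition $f$ is then an $L^2$ limit of linear partitions. Since $d\ge K$, the $n$th of these is constant along some unit vector $v_n$, and we may assume $v_n\to v$. Conditional expectation given the projection onto $v_n^\perp$ converges strongly to the corresponding operator for $v$. So $f$ is constant along $v$. By Theorem \ref{rigid}, $|e_i-p|^2=1-2p_i+|p|^2$ does not depend on $i$, and the classes are balanced. The converse follows from Theorems \ref{two} and \ref{many}.

(b) The conditional law depends only on $\beta\cdot z$. Its energy distance from the law of $Y$ is at least $2|\beta\cdot z|-C$, so it is not constant.

(c) The energy distance is $2(\ell(\beta\cdot z)-\E Y)^2$, which is not constant.
\end{proof}

\subsection{Proof of Theorem \ref{rare}}

Constants $c,C>0$ depend only on $d$. Define $L$ by $L^{-d}e^{-L^2/2}=p$, so that $L\sim\sqrt{2\log(1/p)}$. For a set $A$ with $\gamma(A)=p$, let $Z_A,Z_A'$ be independent with law $\gamma(\cdot\mid A)$. Put $U(z)=\E|z-x|$, and note that $|z|\le U(z)\le\sqrt{|z|^2+d}$. Then
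\[
Q(1_A-p)=p^2\big(J(A)-\E|x-y|\big),\qquad J(A)=2\E U(Z_A)-\E|Z_A-Z_A'| .
\]
The cell $A$ of the rare class therefore maximizes $J$.

Take a ball of radius $C_1/L$ that is internally tangent to the sphere $|z|=L$. Its Gaussian measure is at least $cC_1^dp$. For a large constant $C_1$ it contains a set of measure $p$, and comparison with this set gives
\begin{equation}\label{lower}
J(A)\ge2L-C/L .
\end{equation}

Let $D=\E|Z_A-Z_A'|$, so that $\E|Z_A-b|\le D$. The differential entropy of $Z_A$ equals $\frac12\E|Z_A|^2+\frac d2\log2\pi+\log p$. It is at most $d\log D+C$, by Gibbs' inequality with the density proportional to $e^{-|z-b|/D}$. Thus $\E|Z_A|^2\le L^2+2d\log(LD)+C$, and
\begin{equation}\label{upper}
|b|\le\E U(Z_A)\le\frac{\E|Z_A|^2+d+L^2}{2L}\le L+\frac{d\log(LD)+C}{L}.
\end{equation}
Together, \eqref{lower} and \eqref{upper} give $LD-2d\log(LD)\le C$. Hence $D\le C/L$ and $|b|\le L+C/L$. This proves the first assertion.

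Let $H$ be a half-space at distance $s/L$ from $b$. Markov's inequality gives
\[
\gamma(H\cap A)\le p\min(1,C/s).
\]
If $s\le L$, then $H$ is within distance $L+(C+s)/L$ of the origin, and the lower bound for normal tails gives
\[
\gamma(H)\ge cL^{-1}e^{-L^2/2-s}=c\,e^{-s}L^{d-1}p .
\]
If $\gamma(H\cap A)\ge\eta p$, then $s\le C/\eta$, and the bound on $\Pb(Y=e_1\mid Z\in H)$ follows.

The classifier that predicts $e_1$ on $H$ has error $p+\gamma(H)-2\gamma(H\cap A)$. If $s\le\frac12\log L$, then $\gamma(H)\ge2p$ for small $p$, and the error is at least $p$. Otherwise it is at least $p(1-C/\log L)$. Constant classifiers have error at least $p$. This proves the bound on $\err(R)$. \qed

\end{document}
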